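# Multinomial Logistic Bandit on Large Action Sets: Improved Regret without Enumerating the Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the multinomial logistic bandit, in which a $d$-dimensional action produces one of $K+1$ outcomes. Zhang and Sugiyama obtained $\widetilde O(Kd\sqrt T)$ regret at a per-round cost independent of the horizon $T$. Boudart, Gaillard and Rudi lowered the regret to $\widetilde O(d\sqrt{KT})$ on finite action sets. Both methods evaluate a bonus at every arm, so on a continuous set they need a grid of size exponential in $d$.

We obtain $\widetilde O(d\sqrt{KT}+\kappa Kd^2)$ regret on every compact action set, where $\kappa$ measures the non-linearity. The algorithm makes only $\widetilde O(K^2d)$ calls to a routine that maximizes the reward of a known model over the arms in a halfspace. On convex sets, this gives the same regret at a per-round cost polynomial in $K,d$ and independent of $T$, provided at most five outcomes carry a positive reward. Five is the exact threshold: with $m\ge6$ such outcomes, the best regret with a constant number of separation queries per round is $\widetilde\Theta(T^{1-2/(m-1)})$. On ellipsoids, the $\sqrt T$ rate holds for every fixed $K$.

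## 1 Introduction

The logistic bandit extends the stochastic linear bandit to discrete feedback. In its multinomial version (MLogB) [2], the learner picks an action from $\mathcal X\subset\mathbb R^d$ and observes one of $K+1$ outcomes drawn from a softmax model. Each outcome has a known reward. For example, an advertisement may lead to a purchase, a saved item or no response. There are few outcomes in such applications, but there can be very many actions.

Research on this model has pursued both *statistical* and *computational* efficiency, as summarized in Table 1. The main theorem of Zhang and Sugiyama [1, Theorem 4] gives regret $\widetilde O(Kd\sqrt T+\kappa K^{3/2}d^2)$ at a cost of $O(|\mathcal X|K^3d^3)$ per round. Lee, Yun and Jun [4] state a leading term of $\widetilde O(d\sqrt{KT})$ for an intractable method. Boudart, Gaillard and Rudi [3] reach a variance-dependent form of that rate on finite action sets, at a cost independent of $T$. He et al. [5] reduce the cost of the matrix operations by sketching.

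The factor $|\mathcal X|$ remains. Even for $K=1$, maximizing the optimistic index includes maximizing a norm, which is NP-hard over polytopes [8]. Thompson sampling avoids this step, but its guarantee loses a factor $\sqrt d$ [7]. For $K>1$, the reward itself is non-concave, an obstacle raised in [1, Appendix C.5]. We know of no earlier MLogB algorithm that combines $\widetilde O(d\sqrt T)$ regret with time polynomial in $d$ on general convex sets, even for $K=2$.

**Table 1.** Leading regret terms, up to logarithms. Here $v\le1/4$ is the variance parameter in (1), $1/\kappa_*$ is the reward variance of the best binary arm, and $m$ counts outcomes with positive reward.

| Setting | Algorithm | Regret | Access to $\mathcal X$ |
|---|---|---|---|
| binary | OFUL-MLogB [1] | $d\sqrt{T/\kappa_*}$ | maximize reward plus bonus |
| | Thompson sampling [7] | $d^{3/2}\sqrt{T/\kappa_*}$ | linear optimization |
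| | **Corollary 1** | $d\sqrt{T/\kappa_*}$ | linear optimization |
| multinomial | OFUL-MLogB [1] | $Kd\sqrt T$ | bonus at every arm |
| | REAL [3] | $d\sqrt{KvT}$ | bonus at every arm |
| | **Theorem 1** | $d\sqrt{KvT}$ | $\widetilde O(K^2d)$ planner calls in total |
| convex, $m\le5$ | **Theorem 2** | $d\sqrt{KT}$ | $\mathrm{poly}(K,d)$ separation queries per round |
| convex, $m\ge6$ | **Theorems 2 and 4** | $T^{1-2/(m-1)}$, tight in $T$ | as above |

**Our Results.**

- We reduce learning to planning in a known model. The resulting algorithm, Probe-MLogB, improves both terms of [1, Theorem 4] by $\sqrt K$ up to logarithms, and it never maximizes a bonus.
- We construct planners for convex sets and ellipsoids, which replace the factor $|\mathcal X|$ by a polynomial in $K$ and $d$.
- We prove that the resulting tradeoff between regret and separation queries is tight.

## 2 Multinomial Logistic Bandit with a Planning Oracle

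This section states the model and gives the reduction from learning to planning.

### 2.1 Problem Formulation

Let $W\in\mathbb R^{K\times d}$ have rows $w_1,\dots,w_K$, and set $w_0=0$ and $\rho_0=0$. Define
$$p_k(x,W)=\frac{e^{w_k^\top x}}{\sum_{j=0}^Ke^{w_j^\top x}},\qquad r(x,W)=\sum_{k=0}^K\rho_kp_k(x,W).$$
In round $t$, the learner plays $x_t\in\mathcal X$ and observes outcome $k$ with probability $p_k(x_t,W_*)$. The gap of an arm is $\Delta(x)=\max_{x'\in\mathcal X}r(x',W_*)-r(x,W_*)$, and $\mathrm{Reg}_T=\sum_{t\le T}\Delta(x_t)$.

**Variance Parameters.** Let $\mathrm{Var}(x)$ be the variance of the reward of arm $x$. Our bounds hold for any $v,\nu\ge0$ such that
$$\mathrm{Var}(x)\le v+\nu\Delta(x)\quad\text{for all }x\in\mathcal X.\tag{1}$$
The learner need not know them. The pair $(1/4,0)$ is always valid.

**Planners.** A *plain planner* $\mathrm{Plan}(W,\eta)$ returns an arm that maximizes $r(\cdot,W)$ to within $\eta$. A *halfspace planner* also answers calls $\mathrm{Plan}(W,\eta,u)$. If some arm has $u^\top x\ge2$, such a call returns an arm $x'$ with
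$$u^\top x'\ge1,\qquad r(x',W)\ge\max\{r(x,W):x\in\mathcal X,\ u^\top x\ge2\}-\eta .$$
Otherwise it returns any arm.

### 2.2 Assumptions and Notations

**Assumption 1.** $\mathcal X$ is a compact subset of the unit ball, and one of its points is known.

**Assumption 2.** The rewards are known and nonnegative, with $\max_k\rho_k=1$.

**Assumption 3.** $\|W_*\|_F\le S$ for a known $S\ge1$.

**Assumption 4.** For a known $\kappa$, we have $p_k(x,W_*)\ge1/\kappa$ for all $x\in\mathcal X$ and $0\le k\le K$.

Assumption 2 is a normalization. Under the condition $\|\rho\|_2\le R$ of [1], our regret bounds are multiplied by at most $R$.

Assumption 4 follows from the condition $\mathrm{diag}(p)-pp^\top\succeq I_K/\kappa$ of [1], by testing it on the vectors $e_k$ and $\mathbf 1$. It implies $\kappa\ge K+1$.

**Other Notations.** Matrices are identified with their row-wise vectorizations, so $\langle w\otimes x,U\rangle=w^\top Ux$. We put $D=Kd$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides logarithms of all parameters, including $\kappa$. Costs count real arithmetic operations, elementary functions, and Gaussian or exponential draws.

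### 2.3 Randomized Design Algorithm with Improved Bound

The algorithm runs in epochs $\ell=0,1,\dots$. Epoch $\ell$ has accuracy $\epsilon=2^{-\ell}$ and a frozen estimate $\widehat W$. Its parameters are
$$L=\log(A2^\ell\kappa Sd/\delta),\qquad\lambda^2=cL,\qquad\beta^2=128dL,$$
where $c$ and then $A$ are sufficiently large absolute constants.

**Measuring the Estimation Error.** The *incumbent* is $\hat x=\mathrm{Plan}(\widehat W,\epsilon)$. Define the estimated gaps by
$$\bar r=r(\hat x,\widehat W)+2\epsilon,\qquad\Gamma(x)=\bar r-r(x,\widehat W).$$
Since $\widehat W=0$ in epoch 0, we always have $\epsilon\le\Gamma(x)\le2$.

Let $a_k(x)=p_k(x,\widehat W)(\rho_k-r(x,\widehat W))$ and $a=(a_1,\dots,a_K)$. Then $a(x)\otimes x$ is the gradient of $r(x,\cdot)$ at $\widehat W$. We measure a parameter error $U$ by the seminorm
$$\|U\|_\star=\sup_{x\in\mathcal X}\max\left\{\frac{|a(x)^\top Ux|}{\Gamma(x)},\ \frac{\|Ux\|_\infty}{\sqrt{\Gamma(x)}}\right\}.$$
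The two ratios control the first-order and second-order effects of $U$ on the reward.

**Probing with the Planner.** Set $\theta=1$ for a halfspace planner and $\theta=(3\kappa)^{-4}$ for a plain planner. Call $x$ a *witness* for $U$ if
$$|a(x)^\top Ux|\ge\Gamma(x)/2\qquad\text{or}\qquad\|Ux\|_\infty^2\ge\theta\,\Gamma(x).\tag{2}$$

**Proposition 1.** *Suppose $p_k(x,\widehat W)\ge1/(3\kappa)$ for all $x$ and $k$. There is a routine $\mathrm{Probe}(U)$, using $O(K(\ell+1))$ planner calls, that either returns a witness or correctly certifies $\|U\|_\star\le10$.*

**Sampling and Estimation.** Let $q_k(x)=1/\kappa$ in epoch 0 and $q_k(x)=p_k(x,\widehat W)$ afterwards. Set
$$\Lambda(x)=\Big(\mathrm{diag}\big(\tfrac1{q_1},\dots,\tfrac1{q_K}\big)+\tfrac1{q_0}\mathbf 1\mathbf 1^\top\Big)^{-1},\qquad\hat v(x)=a^\top\Lambda^{-1}a=\sum_{k=0}^K\frac{a_k^2}{q_k}.$$
A witness $x$ is played a Poisson number of times, with mean
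$$n(x)=\lambda^2\beta^2\left(\frac{4\hat v(x)}{\Gamma(x)^2}+\frac{6\kappa}{\theta\,\Gamma(x)}\right).\tag{3}$$
From the outcome counts $N_0,\dots,N_K$, we estimate its logits by
$$\hat z_k=h(N_k)-h(N_0),\qquad h(N)=\sum_{i=1}^N1/i.\tag{4}$$

> **Algorithm 1: Probe-MLogB**
>
> Set $\widehat W=0$. For $\ell=0,1,2,\dots$:
>
> 1. Compute $\hat x$ and play it $2^\ell$ times. Set $H=S^{-2}I_D$ and $b=0$.
> 2. Draw $U\sim\mathcal N(0,\lambda^2H^{-1})$ and run $\mathrm{Probe}(U)$.
> 3. If it returns a witness $x$:
>    - Play $\hat x$ for $\lceil n(x)\Gamma(x)/\epsilon\rceil$ rounds.
>    - Play $x$ for $\mathrm{Poisson}(n(x))$ rounds, and form $\hat z$ from these rounds by (4).
>    - Add $n(x)\Lambda(x)\otimes xx^\top$ to $H$, and add $n(x)(\Lambda(x)\hat z)\otimes x$ to $b$.
> 4. Repeat steps 2–3 until $\lceil20L\rceil$ consecutive draws give no witness.
> 5. Set $\widehat W=H^{-1}b$.
>
> Each planner call is accompanied by one *waiting round*, in which the latest incumbent (initially the known arm) is played.

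**Theorem 1.** *Let $\delta\in(0,1)$ and $L_T=\log(AT\kappa Sd/\delta)$. Under Assumptions 1–4, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$,*
$$\mathrm{Reg}_T=O\Big(d\sqrt{KvT}\,L_T^{3/2}+(\kappa/\theta+\nu)Kd^2L_T^4\Big),$$
*and it makes $O(K^2dL_T^4)$ planner calls in the first $T$ rounds. Each round uses at most one planner call and $O(K^3d^3)$ other operations. The storage outside the planner is $O(K^2d^2)$.*

**Remark 1** (Comparison with [1, 3]). A halfspace planner gives regret $\widetilde O(d\sqrt{KT}+\kappa Kd^2)$. On a finite list, this planner is a scan costing $O(|\mathcal X|Kd)$, and only $\widetilde O(K^2d)$ scans are needed. There one may also take $v$ to be the largest variance of an optimal arm, with a gap-dependent $\nu$. This recovers the leading term of [3], whose lower-order term scales as $\kappa K^2d^2$.

For $K=1$, a plain planner is linear optimization. Since $r\mapsto r(1-r)$ is 1-Lipschitz on $[0,1]$, condition (1) holds with $(v,\nu)=(1/\kappa_*,1)$.

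**Corollary 1.** *For $K=1$ and any compact action set, $\widetilde O(d)$ linear optimizations suffice for regret $\widetilde O(d\sqrt{T/\kappa_*}+\kappa^5d^2)$ with probability at least $1-\delta$.*

## 3 Jointly Efficient Algorithm on Convex Sets

We now implement the planner and include its work in the per-round cost. Throughout, $\mathcal X$ is convex, contains a known ball of radius $r_0$, and is given by a separation oracle. Let $m=|\{k:\rho_k>0\}|$.

### 3.1 Efficiency Concerns

**Cost of Non-concavity.** The reward can have many local maxima. A grid over the arms is exponential in $d$, and a grid over the logits is exponential in $K$.

**Cost of Increasing Accuracy.** Later epochs require more accurate plans. The cost of a call therefore grows with time and must be spread over several rounds.

### 3.2 Efficient Algorithm

**Efficient Planning.** The non-concavity can be confined to $m-1$ dimensions.

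**Proposition 2.** *For $\eta\in(0,1]$, a halfspace planner can be implemented with*
$$O\Big(m\,(100m/\eta)^{(m-1)/2}\,d^2\log^2\tfrac{2+\|W\|_F+\|u\|_2}{r_0\eta}\Big)$$
*steps. Each step uses at most one separation query and $O(d^2+Kd)$ operations.*

**Overall Algorithm and Guarantees.** Fix an integer budget $B\ge1$. Run Algorithm 1 with this planner, perform $B$ planner steps per round, and play the latest incumbent while waiting.

**Theorem 2.** *Let $\omega=2/(\max\{m,3\}-1)$. Each round uses at most $B$ separation queries and $O(B(d^2+Kd)+K^3d^3)$ operations. With probability at least $1-\delta$, for all $T$,*
$$\mathrm{Reg}_T=\widetilde O\Big(d\sqrt{KvT}+(\kappa+\nu)Kd^2+m\,T^{1-\omega}(K^2d^3/B)^{\omega}\Big).$$
*In particular, if $m\le5$ and $B=K^2d^3$, the regret is $\widetilde O(d\sqrt{KT}+\kappa Kd^2)$.*

**Remark 2** (More rewarded outcomes). For fixed $m\ge6$ and a known horizon, $B=\lceil K^2d^3T^{(m-5)/4}\rceil$ gives the same regret in polynomial time.

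On ellipsoids, a constant cost suffices for every fixed $K$.

**Theorem 3.** *If $\mathcal X$ is an explicitly given ellipsoid, Algorithm 1 can be run with $O(K^3d^3)$ operations per round so that, with probability at least $1-\delta$, for all $T$,*
$$\mathrm{Reg}_T\le\widetilde O\big(d\sqrt{KvT}+(\kappa+\nu)Kd^2\big)+(KL_T)^{O(K)}.$$

### 3.3 Analysis

The complete proofs are in Appendices B and C. They rest on three ideas.

**Testing typical errors.** An optimistic index protects against every error in a confidence ellipsoid, which leads to norm maximization. Within one of our epochs, the design does not depend on that epoch's outcomes. The actual error is therefore comparable to a draw from $\mathcal N(0,H^{-1})$, and it is enough to test a few such draws. They need only logarithmic inflation, whereas the usual Thompson sampling analysis inflates by the square root of the dimension.

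**Removing the bias.** This comparison requires centered noise. The estimator (4) has exponentially small bias, and Poisson sample sizes make its counts independent.

**Covering a small simplex.** Testing whether the reward exceeds a threshold compares two log-sum-exp functions. The one with the wrong curvature has at most $m$ terms. It is approximated within $\eta$ by $O_m(\eta^{-(m-1)/2})$ affine functions, each of which gives a convex program.

## 4 More Discussions and Related Work

**On the Tightness of the Bounds.** The rate $d\sqrt T$ is necessary already for $K=1$ [6], and [3] states a lower bound with an additional factor $\sqrt K$. For $m\ge3$, the last term of Theorem 2 is optimal in both $B$ and $T$, up to logarithms.

**Theorem 4.** *Let $2\le m\le\min\{K,d\}$. Consider any learner that makes at most $BT\ge1$ separation or linear optimization queries in $T$ rounds, with otherwise unlimited computation. There is a convex instance with $S=\sqrt m$, $\kappa=e^2(K+1)$ and $r_0=1/(2\sqrt m)$ on which, with probability at least $1/2$,*
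$$\mathrm{Reg}_T\ge\frac{T\,(2BT)^{-2/(m-1)}}{2048\,Km^2}.$$
*This holds even if $W_*$ is known.*

Thus, on general convex sets, $\widetilde O(\sqrt T)$ regret with a constant query budget per round is possible exactly when $m\le5$. A restriction on the outcomes is also needed for explicit action sets.

**Proposition 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner has regret $\mathrm{poly}(K,d)\,T^{1-s}$ with probability $2/3$, for a fixed $s>0$, on all instances where $\mathcal X$ is a cube and $S=1$.*

**Oracle-Efficient Bandits.** For linear rewards, $\widetilde O(d\sqrt T)$ regret is attainable in polynomial time through log-concave sampling [12, 13]. Randomized exploration attains it on smooth, strongly convex sets [14]. Hanna, Yang and Fragouli [11] combine gap-weighted exploration with linear optimization and obtain $\widetilde O(d^{3/2}\sqrt T)$. Liu et al. [9] explore with centered Gaussian directions in binary logistic bandits, with a simple-regret bound proportional to $d^{3/2}$.

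**Experimental Design.** Our design criterion follows Wagenmaker, Katz-Samuels and Jamieson [10], who use gap-normalized Gaussian widths for linear bandits. Growing a design by doubling a determinant goes back to barycentric spanners [15]. A design-based binary logistic algorithm appears in [16]. Weighted regression on empirical logits is due to Berkson [17], and the harmonic-number correction is familiar from entropy estimation [18].

**Global Optimization.** Affine minorants of log-sum-exp functions are a classical tool of geometric programming [19]. The exponent $(m-1)/2$ is that of polyhedral approximation of convex bodies [20]. Theorem 4 uses the standard method of hiding one small perturbation from an oracle [21].

## 5 Conclusion

Probe-MLogB attains $\widetilde O(d\sqrt{KT})$ regret without enumerating the arms, and Theorems 2 and 4 determine when a constant per-round cost is possible on convex sets. The analysis requires a fixed action set, and its constants have not been optimized. It remains open whether a plain planner can give a lower-order term linear in $\kappa$.

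## A Properties of the Softmax Reward

Write $r(x,W)=f(Wx)$.

**Property 1.** *For all $z,u,u'\in\mathbb R^K$,*
$$|\nabla f(z)^\top u|\le\tfrac12\|u\|_\infty,\qquad|u^\top\nabla^2f(z)u'|\le\|u\|_\infty\|u'\|_\infty .$$
*Replacing $z$ by $z+u$ changes each outcome probability by a factor of at most $e^{2\|u\|_\infty}$.*

*Proof.* Put $u_0=u'_0=0$, and let $y$ be the outcome at logits $z$. The two derivatives are
$$\mathrm{Cov}(\rho_y,u_y)\qquad\text{and}\qquad\mathbb E[(\rho_y-f(z))(u_y-\mathbb Eu_y)(u'_y-\mathbb Eu'_y)].$$
Apply Cauchy–Schwarz and $\rho_y\in[0,1]$. For the last claim, the numerator and denominator of the softmax each change by a factor of at most $e^{\|u\|_\infty}$. ∎

## B Omitted Proofs for Section 2

### B.1 Proof of Proposition 1

Probe makes two groups of calls. It tests every returned arm against (2) and stops at the first witness.

**First group.** There is one call for each $u$ equal to a row of $U$ or its negative, and each $\gamma\in\{\epsilon,2\epsilon,4\epsilon,\dots,2\}$. We show that these calls find a witness unless
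$$\|Ux\|_\infty\le4\sqrt{\Gamma(x)}\quad\text{for all }x\in\mathcal X.\tag{5}$$
If (5) fails at $x$, then some pair $(u,\gamma)$ satisfies $\gamma/2\le\Gamma(x)\le\gamma$ and $u^\top x>2\sqrt{2\gamma}$. Let $x'$ be the answer for this pair.

*Halfspace planner.* The call is $\mathrm{Plan}(\widehat W,\epsilon,u/\sqrt{2\gamma})$. It gives $(u^\top x')^2\ge2\gamma$ and $\Gamma(x')\le\Gamma(x)+\epsilon\le2\gamma$. Hence $x'$ is a witness.

*Plain planner.* Put $\alpha=(3\kappa)^{-2}$, so that $\theta=\alpha^2$. Consider an arm with reward $r$ and outcome probabilities $p_k$ under $\widehat W$. Both $r$ and $p_0$ are at least $1/(3\kappa)$. Adding $s\ge0$ to all $K$ logits raises the reward by
$$\frac{rp_0(e^s-1)}{p_0+(1-p_0)e^s}\ge\alpha(1-e^{-s})\ge\frac\alpha2\min\{s,1\}.$$

If $\gamma\le\alpha/6$, the call is $\mathrm{Plan}(\widehat W+t\mathbf 1u^\top,\epsilon)$ with $t=3\sqrt\gamma/\alpha$. Since $tu^\top x\ge6\gamma/\alpha$, arm $x$ gains at least $3\gamma$. The perturbed reward of $x'$ is therefore at least $\bar r+\gamma$. Property 1 gives
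$$\tfrac t2|u^\top x'|\ge\Gamma(x')+\gamma\ge2\sqrt{\gamma\Gamma(x')},$$
so $(u^\top x')^2\ge\alpha^2\Gamma(x')$.

If $\gamma>\alpha/6$, the call is $\mathrm{Plan}(\mathbf 1u^\top/\sqrt\alpha,\alpha)$. Its objective is the increasing function $F(s)=\|\rho\|_1e^s/(1+Ke^s)$ of $s=u^\top x/\sqrt\alpha$. Arm $x$ has $s>1$, and
$$F(1)-F(1/2)\ge\frac{e-\sqrt e}{e^{3/2}(K+1)^2}>\alpha .$$
Thus $x'$ has $s\ge1/2$, and $(u^\top x')^2\ge\alpha/4\ge\alpha^2\Gamma(x')$.

**Second group.** If no witness has appeared, (5) holds. Call $\mathrm{Plan}(\widehat W\pm U,\epsilon)$. An answer $x'$ that is not a witness satisfies
$$r(x',\widehat W\pm U)\le\bar r-\Gamma(x')+|a(x')^\top Ux'|+\tfrac12\|Ux'\|_\infty^2<\bar r .$$
If neither answer is a witness, every arm has $r(x,\widehat W\pm U)\le\bar r+\epsilon$. Taylor's formula and (5) then give
$$|a(x)^\top Ux|\le\Gamma(x)+\epsilon+8\Gamma(x)\le10\Gamma(x).$$
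Together with (5), this proves $\|U\|_\star\le10$. ∎

### B.2 Proof of Theorem 1

#### B.2.1 Main Proof

Within an epoch, write $Q=e^L$. Call the epoch *accurate* if $\ell=0$, or if all arms satisfy
$$\max\Big\{\|(\widehat W-W_*)x\|_\infty^2,\ |r(x,\widehat W)-r(x,W_*)|\Big\}\le\frac{\Delta(x)+\epsilon}8.\tag{6}$$

**Consequences of accuracy.** In an accurate epoch,
$$\tfrac12(\Delta(x)+\epsilon)\le\Gamma(x)\le3(\Delta(x)+\epsilon),\qquad\Delta(\hat x)\le3\epsilon,\tag{7}$$
$$\tfrac1{3\kappa}\le q_k(x)\le3p_k(x,W_*),\qquad p_k(x,\widehat W)\ge\tfrac1{3\kappa}.\tag{8}$$
For $\ell=0$, these follow from $\Gamma\equiv2$ and $\widehat W=0$.

For $\ell\ge1$, (6) puts the maximum estimated reward within $\epsilon/8$ of the true maximum $r_*$. Hence $\bar r-r_*\in[7\epsilon/8,17\epsilon/8]$. Applying (6) again gives the bounds on $\Gamma$, and $\Gamma(\hat x)=2\epsilon$ gives the bound on $\Delta(\hat x)$. The logit error is at most $1/2$, so Property 1 gives (8).

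**Accuracy propagates.** Suppose epoch $\ell$ is accurate, and let $\zeta=H^{-1}b-W_*$ at its end. By Lemmas 1 and 2 below, the following hold with conditional probability at least $1-5Q^{-3}$:

- The epoch ends after at most $20DL$ witnesses.
- The Poisson sample size of each witness $x$ is at most $2n(x)$.
- $\|\zeta\|_\star\le1/100$.

The last item gives $\|\zeta x\|_\infty^2\le10^{-4}\Gamma(x)$. If $\ell\ge1$, then (6) and (7) give $\|(\widehat W-W_*)x\|_\infty\le\sqrt{\Gamma(x)}/2$. By Property 1,
$$|r(x,W_*+\zeta)-r(x,W_*)|\le|a(x)^\top\zeta x|+\big(\|(\widehat W-W_*)x\|_\infty+\|\zeta x\|_\infty\big)\|\zeta x\|_\infty\le\frac{\Gamma(x)}{50}.$$
If $\ell=0$, the left side is at most $\|\zeta x\|_\infty/2\le\Gamma(x)/50$.

Since $\Gamma(x)\le6(\Delta(x)+\epsilon/2)$, epoch $\ell+1$ is accurate. Also $5Q^{-3}\le\delta2^{-\ell-1}$. Thus the three items hold in all epochs with probability at least $1-\delta$, and we work on this event.

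**Regret analysis.** For $\ell\ge1$, $\hat v(x)$ is the reward variance under $\widehat W$. By (8), (1) and (7),
$$\hat v(x)\le\sum_{k=0}^Kq_k(x)(\rho_k-r(x,W_*))^2\le3\mathrm{Var}(x)\le3v+6\nu\Gamma(x).$$
For $\ell=0$, we have $\hat v\le\kappa$ and $\Gamma=2$. In both cases,
$$n(x)\Gamma(x)\le CdL^2(v/\epsilon+\nu+\kappa/\theta).$$

By (7), one execution of step 3 has regret at most
$$3\epsilon\lceil n(x)\Gamma(x)/\epsilon\rceil+4n(x)\Gamma(x)\le10n(x)\Gamma(x).$$
The incumbent is played first, so every initial segment of this step also has average regret at most $7\epsilon$.

Put $M=Kd^2L_T^3$. Up to round $T$, the executions of step 3 in epoch $\ell$ therefore contribute at most
$$C\min\{2^{-\ell}T,\ 2^\ell Mv\}+CM(\nu+\kappa/\theta).$$
Step 1 ensures $\ell\le\log_2T$. Splitting the sum where the two arguments of the minimum cross gives two geometric series. The total is
$$O\big(\sqrt{MvT}+M(\nu+\kappa/\theta)L_T\big).$$

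Step 1 contributes at most 3 per epoch. An epoch has $O(DL^2)$ draws, and hence $O(K^2dL^3)$ planner calls. Each waiting round uses the current or previous incumbent and costs at most $6\epsilon$. Since $K\le\kappa$, these contributions are absorbed in the bound.

**Computation cost.** Summing over epochs gives $O(K^2dL_T^4)$ calls. Between two rounds there are $O(1)$ draws, updates and factorizations of $D\times D$ matrices. Harmonic numbers are updated with the counts. A Poisson sample size is generated online, using one exponential waiting time per round. Past witnesses need not be stored, so the storage is $O(D^2)$. ∎

#### B.2.2 Useful Lemmas

Both lemmas are conditional on the history before an accurate epoch. For large $A$, the quantities $D$, $S$, $10\kappa$, $2/\epsilon$ and $\lambda\beta$ are at most $Q$, and $1/\theta\le Q^4$. Since $\hat v\le\kappa$, it follows that $n(x)\le Q^9$.

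**Lemma 1.** *With probability at least $1-3Q^{-3}$, the epoch ends after at most $20DL$ witnesses, every draw has $\|U\|_F\le Q^3$, and the final matrix $H$ satisfies*
$$\Pr_{G\sim\mathcal N(0,H^{-1})}\big[\|G\|_\star\le10/\lambda\big]\ge3/4.\tag{9}$$

*Proof.* **A uniform bound for one draw.** Let $\mathcal F$ consist of the vectors $a(x)\otimes x$ and $e_k\otimes x$, for $x\in\mathcal X$ and $1\le k\le K$.

By accuracy, $\mathcal X$ lies in the unit ball of the norm $\max\{\|x\|_2,\|\widehat Wx\|_\infty/(2S)\}$. It therefore has a $Q^{-9}$-net of at most $(3Q^9)^d$ arms in this norm. By Property 1, moving to the nearest net point changes an element of $\mathcal F$ by at most $3SQ^{-9}$ in Euclidean norm. As $H^{-1}\preceq S^2I$, the set $\mathcal F$ has a $Q^{-6}$-net $\mathcal F_0$ in $\|\cdot\|_{H^{-1}}$ with $|\mathcal F_0|\le Q^{11d}$.

Write $U=\lambda H^{-1/2}g$ with $g$ standard Gaussian. Except with probability $2Q^{-5}$, we have $\|g\|_2\le Q$ and
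$$|\langle\psi,U\rangle|\le\lambda\sqrt{32dL}\,\|\psi\|_{H^{-1}}\quad\text{for all }\psi\in\mathcal F_0 .$$
In that case $\|U\|_F\le Q^3$ and
$$|\langle\psi,U\rangle|\le\tfrac12\lambda\beta\|\psi\|_{H^{-1}}+2Q^{-4}\quad\text{for all }\psi\in\mathcal F.\tag{10}$$
These bounds hold for the first $\lfloor Q^2\rfloor$ draws, except with probability $2Q^{-3}$.

**Each witness doubles the determinant.** The thresholds $\Gamma/2$ and $\sqrt{\theta\Gamma}$ exceed $4Q^{-4}$. By (2) and (10), a witness satisfies
$$\|a(x)\otimes x\|_{H^{-1}}^2\ge\frac{\Gamma(x)^2}{4\lambda^2\beta^2}\qquad\text{or}\qquad\|e_k\otimes x\|_{H^{-1}}^2\ge\frac{\theta\Gamma(x)}{\lambda^2\beta^2}\ \text{ for some }k.$$
For $w\ne0$, Cauchy–Schwarz gives $\Lambda\succeq ww^\top/(w^\top\Lambda^{-1}w)$. The update therefore multiplies $\det H$ by at least
$$1+\frac{n(x)\|w\otimes x\|_{H^{-1}}^2}{w^\top\Lambda^{-1}w}.$$
Take $w=a(x)$ or $w=e_k$, respectively. The denominator is $\hat v(x)$ in the first case and at most $6\kappa$ in the second. By (3), the factor is at least 2.

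Since $\mathrm{tr}\,\Lambda\le\sum_{k\ge1}q_k\le1$, after $J$ witnesses we have
$$2^J\le\det(S^2H)\le(1+JQ^{11}/D)^D.$$
For large $A$, this forces $J\le20DL$. The epoch then ends within $(20DL+1)\lceil20L\rceil<\lfloor Q^2\rfloor$ draws.

**The stopping rule is reliable.** If the current $H$ violates (9), Proposition 1 shows that each draw gives a witness with probability at least $1/4$. The probability of stopping at this $H$ is at most $(3/4)^{20L}\le Q^{-5}$. A union bound over the first $\lfloor Q^2\rfloor$ values of $H$ completes the proof. ∎

**Lemma 2.** *Condition also on the Gaussian draws of the epoch, and suppose the conclusions of Lemma 1 hold. With probability at least $1-2Q^{-3}$, every Poisson sample size is at most twice its mean, and $\|\zeta\|_\star\le1/100$.*

*Proof.* The Gaussian draws determine the witnesses $x_j$ and the means $n_j=n(x_j)$, without reference to this epoch's outcomes. The counts $N_{jk}$ are therefore independent Poisson variables. Their means satisfy
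$$\mu_{jk}=n_jp_k(x_j,W_*)\ge3\lambda^2\beta^2\ge384L,$$
and there are at most $Q^3$ of them.

**One count.** Let $N\sim\mathrm{Poisson}(\mu)$ with $\mu\ge384L$. From $h(N)=\int_0^1(1-t^N)/(1-t)\,dt$, we get
$$\mathbb Eh(N)=\int_0^1\frac{1-e^{-\mu s}}s\,ds=\log\mu+\gamma_E+\int_\mu^\infty\frac{e^{-s}}s\,ds,$$
where $\gamma_E$ is Euler's constant. The last integral is at most $e^{-\mu}$.

Let $\bar N$ be $N$ clipped to the integers in $[\mu/2,2\mu]$. For $t\le\mu$, the Poisson tail bound gives $\Pr[|N-\mu|\ge t]\le2e^{-t^2/(4\mu)}$. Hence $\Pr[N\ne\bar N]\le2e^{-\mu/16}$. By Cauchy–Schwarz,
$$|\mathbb Eh(N)-\mathbb Eh(\bar N)|\le\mathbb E\big[|N-\mu|\mathbf 1\{N\ne\bar N\}\big]\le\sqrt{2\mu}\,e^{-\mu/32}.$$
Moreover, $|\bar N-\mu|\le\min\{|N-\mu|,\mu\}$, and $h$ is $(2/\mu)$-Lipschitz on the clipping interval. It follows that
$$\sqrt\mu\,\big(h(\bar N)-\log\mu-\gamma_E\big)$$
is a centered $C$-subgaussian variable plus a constant of magnitude at most $Q^{-10}$.

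Except with probability $Q^{-3}$, no count is clipped. This also proves the claim about sample sizes.

**Decomposing the error.** Put
$$\chi_{jk}=h(N_{jk})-\log\mu_{jk}-\gamma_E,\qquad\xi_{jk}=\sqrt{n_jq_k(x_j)}\,\chi_{jk}.$$
The $k$-th entry of $\hat z_j-W_*x_j$ is $\chi_{jk}-\chi_{j0}$. Thus, for a fixed matrix $P$,
$$\zeta=H^{-1}\sum_jn_j\big(\Lambda(x_j)(\hat z_j-W_*x_j)\big)\otimes x_j-S^{-2}H^{-1}W_*=P\xi-S^{-2}H^{-1}W_* .$$
If $\xi$ had identity covariance, then $\hat z_j$ would have covariance $(n_j\Lambda(x_j))^{-1}$. This shows that
$$PP^\top=H^{-1}(H-S^{-2}I)H^{-1}\preceq H^{-1}.$$

When no count is clipped, (8) and the bound for one count give $\xi=\xi'+e$. Here $e$ is deterministic with $\|e\|_2\le1$. The vector $\xi'$ is defined from the clipped counts, so it has independent, centered, $C$-subgaussian entries. Consequently,
$$\zeta=P\xi'+V,\qquad\|V\|_H\le\|e\|_2+\|W_*\|_F/S\le2.\tag{11}$$

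**Consequences of (9).** The map $g\mapsto\|H^{-1/2}g\|_\star$ is a supremum of functions $|\langle y,g\rangle|$. Since $\Pr[|\mathcal N(0,1)|\le1]<3/4$, (9) forces $\|y\|_2\le10/\lambda$ for each such $y$. In particular, $\|V\|_\star\le20/\lambda$.

The same map is $(10/\lambda)$-Lipschitz and has median at most $10/\lambda$. Gaussian concentration gives
$$(\mathbb E\|G\|_\star^p)^{1/p}\le C\sqrt p/\lambda\qquad(p\ge1).\tag{12}$$

**Gaussian comparison.** By Jensen's inequality, subtracting an independent copy of $\xi'$ can only increase $\mathbb E\|P\xi'\|_\star^p$. The entries of the difference are symmetric. Their magnitudes can be coupled below $C(1+|g_i|)$, for independent standard Gaussians $g_i$.

The contraction principle [22, Theorem 4.4] states that shrinking the scalar coefficients of a Rademacher sum does not increase the moments of its norm. Let $P_i$ be the columns of $P$, let $\varepsilon_i$ be random signs, and write $[Y]_p=(\mathbb E\|Y\|_\star^p)^{1/p}$. Then
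$$[P\xi']_p\le C\Big[\sum_i\varepsilon_i(1+|g_i|)P_i\Big]_p\le C'[Pg]_p\le C'[G]_p .$$
The second inequality uses the triangle inequality and Jensen's inequality with $\mathbb E|g_i|=\sqrt{2/\pi}$. The third holds because $G$ is distributed as $Pg$ plus an independent centered Gaussian.

Apply (12) and Markov's inequality with $p=3L$. Except with probability $Q^{-3}$, we get $\|P\xi'\|_\star\le C\sqrt L/\lambda$. By (11), $\|\zeta\|_\star\le C/\sqrt c$, where $C$ does not depend on $c$ or $A$. Choosing $c$ large completes the proof. ∎

## C Omitted Proofs for Sections 3 and 4

### C.1 Proof of Proposition 2

We use the following guarantee for the ellipsoid method [23, Theorem 2.4]. A concave $\Xi$-Lipschitz function can be maximized over $\mathcal X$ to accuracy $\tau$, with a feasible output, in $O(d^2\log((2+\Xi)/(r_0\tau)))$ steps. Each step uses one separation query, at most one value and supergradient, and $O(d^2)$ operations.

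Set $\tau=\eta/4$ and fix a threshold $\gamma\in(0,1)$. Let $I=\{k:\rho_k>\gamma\}$, so that $1\le|I|\le m$. Define
$$A_+(x)=\sum_{k\in I}(\rho_k-\gamma)e^{w_k^\top x},\qquad A_-(x)=\sum_{k\notin I}(\gamma-\rho_k)e^{w_k^\top x},\qquad F=\log A_+-\log A_- .$$
The second sum includes $k=0$ and is positive. With $Z=\sum_ke^{w_k^\top x}\ge A_-$, we have $r-\gamma=(A_+-A_-)/Z$. Thus $r\ge\gamma$ implies $F\ge0$, and $F\ge-2\tau$ implies $r\ge\gamma-2\tau$.

**Concave minorants.** For a distribution $\pi$ on $I$, let
$$F_\pi(x)=\sum_{k\in I}\pi_k\Big(w_k^\top x+\log\frac{\rho_k-\gamma}{\pi_k}\Big)-\log A_-(x).$$
This function is concave and $2\|W\|_F$-Lipschitz. Moreover,
$$F_\pi(x)=F(x)-\mathrm{KL}(\pi\|\pi^x),\qquad\pi^x_k=(\rho_k-\gamma)e^{w_k^\top x}/A_+(x).$$

**A cover of the simplex.** Put $N=\lceil4\sqrt{m/\tau}\rceil$. Let $\Pi$ consist of the distributions $\pi_k\propto i_k^2$, where the $i_k$ are nonnegative integers with maximum $N$. Then
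$$|\Pi|\le m(N+1)^{m-1}\le m(100m/\eta)^{(m-1)/2}.$$

Given $x$, set $s_k=N\sqrt{\pi_k^x/\max_j\pi_j^x}$, $i_k=\lfloor s_k\rfloor$ and $t_k=i_k^2/s_k^2$. Taking expectations under $\pi^x$,
$$\mathbb E(1-t)^2=\frac{\sum_k(s_k^2-i_k^2)^2/s_k^2}{\sum_ks_k^2}\le\frac{4m}{N^2}\le\frac\tau4 .$$
In particular, $\mathbb Et\ge1/2$. The corresponding $\pi\in\Pi$ satisfies
$$\mathrm{KL}(\pi\|\pi^x)\le\chi^2(\pi\|\pi^x)=\frac{\mathrm{Var}(t)}{(\mathbb Et)^2}\le\tau .$$

**The planner.** To test $\gamma$, maximize $\min\{F_\pi(x),\,2\tau(u^\top x-2)\}$ to accuracy $\tau$ for each $\pi\in\Pi$. Declare success if some output has value at least $-2\tau$.

If an arm has $u^\top x\ge2$ and reward at least $\gamma$, the test succeeds. Any success supplies an arm with $u^\top x\ge1$ and reward at least $\gamma-2\tau$.

Start with an arm that maximizes $u^\top x$ to within 1, and bisect $[0,1]$. On success, raise the lower endpoint and keep the new arm. On failure, lower the upper endpoint. Once the interval has length at most $2\tau$, the kept arm is within $4\tau=\eta$ of the required value. For a plain call, omit all terms involving $u$. Counting the convex programs gives the stated cost. ∎

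### C.2 Proof of Theorem 2

Extra waiting rounds do not change the estimates or the designs, so the event in the proof of Theorem 1 still applies.

On that event, all planner inputs have norm $Q^{O(1)}$. For $U$, this is part of Lemma 1. For the estimate, it follows from $\|H^{-1}b\|_2\le S^2\sum_jn_j\|\hat z_j\|_2$ and $|\hat z_{jk}|\le2n_j$.

By Proposition 2, epoch $\ell$ has at most $Y(100m/\epsilon)^{1/\omega}$ extra waiting rounds, where $Y=\widetilde O(mK^2d^3/B)$. Each costs at most $6\epsilon$. Since $\min\{s,t\}\le s^{1-\omega}t^\omega$, their regret up to round $T$ is at most
$$6\epsilon\min\{T,\ Y(100m/\epsilon)^{1/\omega}\}\le600\,m\,T^{1-\omega}Y^\omega .$$
Use $m^\omega\le3$ and sum over at most $1+\log_2T$ epochs. For $m\le5$, we have $\omega\ge1/2$, which gives the last assertion. ∎

### C.3 Proof of Theorem 3

We build a halfspace planner for the calls made by Algorithm 1. On the event of Theorem 1, their inputs have norm $Q^{O(1)}$, as shown in C.2. Their logits on $\mathcal X$ are $O(L)$. Indeed, $\|W_*x\|_\infty\le\log\kappa$, the estimate is zero or obeys (6), and $\widehat W\pm U$ is queried only when (5) holds.

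Write $x=x_0+Ey$ with $\|y\|_2\le1$. The values $Wx$ and $u^\top x$ depend only on the projection of $y$ onto a subspace of dimension at most $K+1$. Restrict $y$ to this subspace, at a cost of $O(K^2d^2)$. Replacing each exponential by its Taylor polynomial of degree $O(L)$ gives a rational function $\tilde r$ with positive denominator and $|\tilde r-r|\le\eta/4$.

Feasibility of $s$ polynomial inequalities of degree at most $q$ in $n$ real variables can be decided in $(sq)^{O(n)}$ arithmetic operations [24, Theorem 1.1]. In $(KL)^{O(K)}$ operations, we can therefore decide whether a given box contains a point with
$$\|y\|_2\le1,\qquad u^\top x\ge2,\qquad\tilde r\ge\gamma .$$
The middle condition is omitted for a plain call. If the first two conditions are infeasible, return any arm.

Otherwise, bisect $\gamma$ to precision $\eta/4$, keeping a feasible value. Then bisect the coordinates until a feasible box has diameter $Q^{-C}$. Return the point of this box nearest the origin. It lies in the unit ball, and for large $C$ this rounding loses at most $\eta/4$ in reward and 1 in $u^\top x$. The total reward loss is at most $\eta$.

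Each call thus costs $O(K^2d^2)+(KL)^{O(K)}$. Performing $K^3d^3$ operations per waiting round adds $(KL_T)^{O(K)}$ regret to the bound of Theorem 1. ∎

### C.4 Proof of Theorem 4

Let the first $m$ rows of $W_*$ be $e_1,\dots,e_m$, each with reward 1. Let all other rows and rewards be zero. Then
$$r(x,W_*)=\frac{me^{\Phi(x)}}{K+1-m+me^{\Phi(x)}},\qquad\Phi(x)=\log\Big(\frac1m\sum_{k\le m}e^{x_k}\Big).$$
Put $\mathbf 1_m=e_1+\dots+e_m$ and $\mathcal X_0=\{x:\|x\|_2\le1,\ \Phi(x)\le0\}$. This convex set contains the ball of radius $1/(2\sqrt m)$ about $-\mathbf 1_m/(2\sqrt m)$.

**Hidden arms.** Set
$$s=\frac{(2BT)^{-1/(m-1)}}{4\sqrt m},\qquad\eta=\frac{s^2}{16m}.$$
Consider the ball of radius $1/(4\sqrt m)$ in $\{z\in\mathbb R^m:\mathbf 1_m^\top z=0\}$. By a volume comparison, it contains $N\ge2BT$ points $z_i$ at mutual distance at least $s$. Define
$$y_i=z_i+(\eta-\Phi(z_i))\mathbf 1_m,\qquad\mathcal X_i=\mathrm{conv}(\mathcal X_0\cup\{y_i\}).$$
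Then $\|y_i\|_2<1$ and $\Phi(y_i)=\eta$.

On this $(m-1)$-dimensional ball, the Hessian of $\Phi$ is a variance under weights of at least $1/(2m)$. Hence $\Phi$ is $1/(2m)$-strongly convex there, and for $i\ne j$,
$$\Phi\big((y_i+y_j)/2\big)\le\eta-s^2/(16m)=0 .$$
The midpoint therefore lies in $\mathcal X_0$. Consequently, a halfspace containing $\mathcal X_0$ excludes at most one $y_i$.

**Indistinguishability.** Fix oracles for $\mathcal X_0$, and let the oracles for $\mathcal X_i$ give the same answers whenever these are valid. A separating halfspace, or a maximizer of a linear function, is invalid for at most one index $i$. An answer confirming membership is valid for all of them.

A run on $\mathcal X_0$ thus has invalid answers for at most $BT\le N/2$ indices. For some $i$, all answers are valid for $\mathcal X_i$ with probability at least $1/2$. On this event, the coupled runs on $\mathcal X_0$ and $\mathcal X_i$ coincide, so the learner plays only in $\mathcal X_0$. Each round on $\mathcal X_i$ then has regret at least
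$$\frac{m(K+1-m)(e^\eta-1)}{(K+1)(K+1-m+me^\eta)}\ge\frac\eta{8K}.$$
Substituting the value of $\eta$ proves the theorem. ∎

### C.5 Proof of Proposition 3

Take a graph with $d$ vertices and $K/2$ edges, and let $\mathcal X=[-1/d,1/d]^d$. For each edge $ij$, create two outcomes with reward 1 and rows $\pm(e_i-e_j)/K$. Then $\|W_*\|_F\le1$, and
$$r=\frac{\Psi}{1+\Psi},\qquad\Psi(x)=\sum_{ij}2\cosh\frac{x_i-x_j}K\le2K .$$
The convex function $\Psi$ is maximized at a vertex of the cube. At a vertex representing a cut of size $j$, it equals $K+2j(\cosh(2/(Kd))-1)$.

The rewards for consecutive cut sizes differ by at least $4/(Kd(1+2K))^2$. The reward of any arm with a smaller gap therefore determines the size of the maximum cut. Simulating the assumed learner for polynomially many rounds produces such an arm with probability at least $2/3$, up to negligible simulation error. This would put MAX-CUT in BPP. ∎
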